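# The Minimax Rate for Smooth Slopes in Simultaneous Functional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bivariate slope function in functional linear quantile regression with fully observed curves. Suppose that the covariance eigenvalues are of order $k^{-\alpha}$ and that the principal component coefficients of the slope are $O(k^{-\zeta})$. The known rate for the squared $L^2$ error is $n^{-(2\zeta-1)/(\alpha+2\zeta)}$. The theory of simultaneous functional quantile regression also assumes that the slope has $s$ derivatives, but obtains no better rate. We show that, with square integrable derivatives, the minimax rate is $n^{-(2\zeta-1)/(\alpha+2\zeta-1+\nu)}$, where $\nu=\min\{1,(2\zeta-1)/(2s)\}$. This is polynomially faster exactly when $s>\zeta-1/2$. The upper bound requires $\alpha>1$, $\zeta>1/2$, $\alpha+2\zeta\ge4$, fourth moment bounds on the individual scores, and standard conditions on the conditional density. It requires neither eigenvalue gaps nor smooth eigenfunctions. One estimator attains the rate without knowledge of $\alpha$, $\zeta$ or $s$ and without logarithmic loss, and it can be made non-crossing at the observed curves. The lower bound holds for a fixed, known Gaussian design.

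*Key words and phrases:* Adaptive Estimation; Functional Data Analysis; Minimax Rate; Non-crossing Quantiles.

## 1. Introduction

Let $Y$ be a scalar response and $X$ a random function on $\mathscr T=[0,1]$. The functional quantile regression model specifies the conditional quantiles of $Y$ as

$$
Q_Y(u\mid X)=c(u)+\int_{\mathscr T}X(t)\beta(t,u)\,dt,\qquad u\in\mathscr A, \tag{1.1}
$$

where $\mathscr A\subset(0,1)$ is a compact interval of positive length. Our target is the slope $\beta$ on $\Omega=\mathscr T\times\mathscr A$.

Hu et al. (2024) estimate $\beta$ at many quantile levels at once, using functional principal component analysis (FPCA) and bivariate splines. They impose two kinds of regularity on the slope. Its coefficients in the eigenbasis of $X$ are $O(k^{-\zeta})$, and it lies in a Sobolev space $W_q^s(\Omega)$, where $s-1$ is the spline degree. For eigenvalues of order $k^{-\alpha}$, their Theorem 1, at the recommended truncation level, gives the squared $L^2(\Omega)$ error

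$$
n^{-\gamma_0},\qquad \gamma_0=\frac{2\zeta-1}{\alpha+2\zeta}. \tag{1.2}
$$

This rate does not involve $s$. Kato (2012) had obtained it from coefficient decay alone, and had proved it minimax in that setting. It is not evident that smoothness can help, because nothing in the assumptions relates the eigenfunctions to the Sobolev scale.

In this paper, we show that it does help, and by exactly how much. Under the conditions of Hu et al. (2024) with $q\ge2$, the minimax rate is

$$
n^{-\gamma},\qquad \gamma=\frac{2\zeta-1}{\alpha+2\zeta-1+\nu},\qquad \nu=\min\Big\{1,\frac{2\zeta-1}{2s}\Big\}. \tag{1.3}
$$

Thus $\gamma>\gamma_0$ if and only if $s>\zeta-1/2$. Our estimator attains (1.3) adaptively. We also drop the eigenvalue gap condition, and weaken the requirement $\zeta>\alpha/2+1$ to $\zeta>1/2$ and $\alpha+2\zeta\ge4$.

The reason for the gain is as follows. With $m$ principal components, the squared bias is of order $m^{1-2\zeta}$ and the variance in any one direction is at most of order $m^\alpha/n$. The FPCA estimator pays this variance in $m$ directions. If it is then projected onto $J$ smooth functions, it pays in only $J$ directions, at the cost of a further squared bias $J^{-2s}$. The best choice is $J\asymp m^\nu$, with $m$ larger than usual. The difficulty is that quantile regression is nonlinear. We need a linear expansion whose remainder, in about $n^{1/3}$ coordinates together, is almost as small as the noise in a single coordinate.

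Model (1.1) goes back to Cardot et al. (2005), and the counterpart of (1.2) for mean regression is due to Hall and Horowitz (2007). Sang et al. (2022) and Hu and Cao (2026) study penalized quantile estimators, with rates in norms built from the covariance operator. In mean regression, $L^2$ rates that exploit smoothness are available when the covariance is linked to the smoothness scale (Cardot and Johannes, 2010; Yuan and Cai, 2010; Mostafaiy, 2026). Crambes et al. (2009) need no such link, but treat prediction error. Bennett et al. (2023) combine a source condition with the complexity of a function class to obtain upper bounds in linear inverse problems. We have not found the rate (1.3) in this literature.

Several ingredients are borrowed. Cardot et al. (2003) proposed smoothing a principal component estimator, and Cai and Hall (2006) showed that linear functionals of the slope call for undersmoothing. We use a one-step correction (Bickel, 1975) with the kernel Hessian of Powell (1991), and we normalize the covariance error as in Caponnetto and De Vito (2007). Tuning combines linear aggregation (Nemirovski, 2000) with the rule of Goldenshluger and Lepski (2011).

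Section 2 constructs the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Proposed Method

### 2.1 Estimation Procedure

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathscr T)$, and $|\cdot|$ for the Euclidean norm. Put $\beta_u=\beta(\cdot,u)$ and $\ell=\log n$. Let $\bar m$ and $m_0$ be the smallest powers of two not less than $n^{1/3}$ and $n^{1/4}$, respectively, and set

$$
\mathcal D=\{1,2,4,\dots,\bar m\},\qquad h=n^{-1/8},\qquad T_n=\bar m\ell .
$$

Let $A\subset\mathscr A$ be a grid of at most $n$ levels such that every $u\in\mathscr A$ is within $n^{-1/2}$ of $A$. Take five disjoint subsamples $S_1,\dots,S_5$ of size $\lfloor n/5\rfloor$, and let $\mathbb E_j$ denote the average over $S_j$.

From $S_1$, compute $\bar X=\mathbb E_1X$ and $\hat\Gamma=\mathbb E_1\{(X-\bar X)\otimes(X-\bar X)\}$. Let $\hat\kappa_1\ge\hat\kappa_2\ge\cdots$ and $\hat\phi_1,\hat\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $\hat\Gamma$. Define the vector $z=(z_0,\dots,z_{\bar m})^\top$ of standardized scores, and a trimming weight, by

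$$
z_0=1,\qquad z_k=\hat\kappa_k^{-1/2}\langle X-\bar X,\hat\phi_k\rangle,\qquad \omega=1(|z|\le T_n).
$$

Let $\rho_u(y)=y\{u-1(y<0)\}$. For each $u\in A$, compute a pilot estimate, a Hessian estimate and two one-step estimates:

$$
\tilde\theta\in\arg\min\big\{\mathbb E_2[\omega\rho_u(Y-z^\top v)]:\ v_k=0\text{ for }k>m_0\big\},
$$

$$
\hat H=(2h)^{-1}\,\mathbb E_3\big[\omega\,1(|Y-z^\top\tilde\theta|\le h)\,zz^\top\big],
$$

$$
\hat\theta^{(j)}=\tilde\theta+\hat H^{-1}\,\mathbb E_j\big[\omega z\{u-1(Y\le z^\top\tilde\theta)\}\big],\qquad j=4,5. \tag{2.1}
$$

A coefficient vector $v$ is turned into a function by the map $D_mv=\sum_{k=1}^m\hat\kappa_k^{-1/2}v_k\hat\phi_k$. Let $\Pi_J$ be the orthogonal projection of $L^2(\mathscr T)$ onto the polynomials of degree less than $J$. Put $\Pi_{J,m}=\Pi_J$ if $J<m$, and $\Pi_{m,m}=I$. The candidate estimates of $\beta_u$ are

$$
\Pi_{J,m}D_m\hat\theta^{(4)},\qquad J,m\in\mathcal D,\quad J\le m. \tag{2.2}
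$$

### 2.2 Computation

FPCA is carried out once. Each grid level then requires one linear program for the $m_0+1$ pilot coefficients and the inversion of one matrix of order $\bar m+1$. A grid of $O(n^{1/2})$ levels suffices. Ties are broken by any measurable rule. If $\hat\kappa_{\bar m}=0$ or some $\hat H$ is singular, we set all estimates to zero.

### 2.3 Tuning Parameter Selection

Rather than choosing one pair $(J,m)$, we use the span $V_u$ of the candidates (2.2). For large $n$, its dimension is at most $\ell^2$. Let $P_{V_u}$ be the orthogonal projection onto $V_u$. For $m\in\mathcal D$, define

$$
g_m=P_{V_u}D_m\hat\theta^{(5)},\qquad \tau_m=\frac{\ell^2}{(n\hat\kappa_m)^{1/2}},\qquad
\Psi(m)=\max_{m'\in\mathcal D,\ m'\ge m}\big(\|g_{m'}-g_m\|-\tau_{m'}\big)_+ .
$$

Let $\hat m$ minimize $\Psi(m)+\tau_m$ over $\mathcal D$. Our estimator is

$$
\hat\beta(\cdot,u)=\hat\beta_u=g_{\hat m},\qquad u\in A. \tag{2.3}
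$$

The intercept estimate $\hat a(u)$ is the zeroth coordinate of $\hat\theta^{(5)}$. For $u\notin A$, both estimates take their values at the nearest grid level.

To remove crossings, we impose constraints like those of Bondell et al. (2010) by projection, as in Mammen et al. (2001). Let $\mathcal K$ be the set of pairs $(a,b)\in L^2(\mathscr A)\times L^2(\Omega)$ such that, for every $i\le n$, the function

$$
u\mapsto a(u)+\langle X_i-\bar X,b(\cdot,u)\rangle
$$

has a nondecreasing version. This set is closed and convex. Denote the projection of $(\hat a,\hat\beta)$ onto $\mathcal K$ by $(\check a,\check\beta)$.

## 3. Theoretical Results

Let $X$ have mean $\mu$ and covariance operator $\Gamma$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. As in Kato (2012), the eigenfunctions $\phi_k$ are assumed to form an orthonormal basis of $L^2(\mathscr T)$, so that the slope is identified. Write $\xi_k=\langle X-\mu,\phi_k\rangle$ and $\beta_k(u)=\langle\beta_u,\phi_k\rangle$. Fix a constant $C_0>1$.

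**(C1)** The pairs $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, which satisfies (1.1).

**(C2)** $E\xi_k^4\le C_0\kappa_k^2$ for all $k$.

**(C3)** For some $\alpha>1$, $C_0^{-1}k^{-\alpha}\le\kappa_k\le C_0k^{-\alpha}$ for all $k$.

**(C4)** Almost surely, the conditional distribution function $F(\cdot\mid X)$ of $Y$ has a density $f(\cdot\mid X)$ that is bounded by $C_0$ and $C_0$-Lipschitz. Moreover, $f(Q_Y(u\mid X)\mid X)\ge C_0^{-1}$ for all $u\in\mathscr A$.

**(C5)** For some $\zeta>1/2$ with $\alpha+2\zeta\ge4$, we have $\sup_{u\in\mathscr A}\sum_{k\ge m}\beta_k(u)^2\le C_0m^{1-2\zeta}$ for all $m\ge1$.

**(C6)** For some integer $s\ge1$, $\int_{\mathscr A}\|\beta_u\|^2_{W_2^s(\mathscr T)}\,du\le C_0$.

Conditions (A1)–(A5) of Hu et al. (2024) are stronger. They add $\int EX^4(t)\,dt<\infty$ and the gap condition $\kappa_k-\kappa_{k+1}\ge C^{-1}k^{-\alpha-1}$. In place of (C5), they require $\sup_u|\beta_k(u)|\le Ck^{-\zeta}$ with $\zeta>\alpha/2+1$, which forces $\alpha+2\zeta>4$. In place of (C6), they require $\beta\in W_q^{d+1}(\Omega)$, with $q$ unspecified. For $q\ge2$, this gives (C6) with $s=d+1$. Their finite rank condition (A6) is used neither in their Theorem 1 nor here.

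Our first result bounds the error at all quantile levels at once.

**Theorem 1.** *Assume (C1)–(C5). There is a constant $C$, depending only on $(C_0,\alpha,\zeta)$, such that the following holds for $n\ge C$ with probability at least $1-C/\log n$. For all $u\in\mathscr A$ and all integers $1\le J\le m\le n^{1/3}$,*

$$
\|\hat\beta_u-\beta_u\|^2\le C\Big\{1(J<m)\,\|\beta_u-\Pi_J\beta_u\|^2+m^{1-2\zeta}+\frac{(J+\log^4n)\,m^\alpha}{n}\Big\}. \tag{3.1}
$$

Optimizing (3.1) gives the main result. Recall $\gamma_0$ and $\gamma$ from (1.2) and (1.3).

**Theorem 2.** *Assume (C1)–(C6). There is a constant $C$, depending only on $(C_0,\alpha,\zeta,s)$, such that for $n\ge C$, with probability at least $1-C/\log n$,*

$$
\|\hat\beta-\beta\|^2_{L^2(\Omega)}\le Cn^{-\gamma}.
$$

*If the integral in (C6) is replaced by a supremum over $u$, the same bound holds for $\sup_u\|\hat\beta_u-\beta_u\|^2$. Under (C1)–(C5) alone, $\sup_u\|\hat\beta_u-\beta_u\|^2\le Cn^{-\gamma_0}$ with the same probability.*

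**Remark 1.** For example, take $\alpha=2$, $\zeta=5/2$ and $s=4$, which corresponds to cubic splines. The rate improves from $n^{-4/7}$ to $n^{-8/13}$. There is no conflict with the lower bound of Kato (2012), whose class does not restrict the Sobolev norm. The last statement of Theorem 2 recovers his upper bound for fully observed curves, adaptively and without eigenvalue gaps.

**Corollary 1.** *Assume (C1)–(C6). The $L^2(\Omega)$ bound of Theorem 2 also holds for $\check\beta$, whose fitted quantile functions are nondecreasing at every observed curve. This remains true if $\mathcal K$ is further restricted by requiring $b$ to lie in a closed ball of $W_2^s(\Omega)$ that contains $\beta$.*

The next theorem shows that the exponent $\gamma$ cannot be increased.

**Theorem 3.** *Let $\alpha>1$ and $\zeta>1/2$, and let $s\ge1$ be an integer. There is a centered Gaussian process $X$, not depending on $n$, with $\kappa_k=k^{-\alpha}$ and $\sup_tEX^4(t)<\infty$, that has the following property. Let $\mathcal B$ be the set of $b\in C^s[0,1]$ such that*

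$$
|\langle b,\phi_k\rangle|\le k^{-\zeta}\ \ (k\ge1),\qquad \max_{0\le i\le s}\|b^{(i)}\|_\infty\le1 .
$$

*Let $Y=\langle X,b\rangle+e$, where $e\sim N(0,1)$ is independent of $X$, so that $\beta(t,u)=b(t)$. Then, for some $c_1>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{b\in\mathcal B}P_b\big(\|\bar\beta-\beta\|^2_{L^2(\Omega)}\ge c_1n^{-\gamma}\big)\ge\tfrac12,
$$

*where the infimum is over all estimators, including those that use the law of $X$.*

For a sufficiently large constant, these models satisfy (C1)–(C6) when $\alpha+2\zeta\ge4$. When $\zeta>\alpha/2+1$, they also satisfy (A1)–(A5) of Hu et al. (2024) with $d+1=s$, for every $q$. Hence $n^{-\gamma}$ is the minimax rate, in probability, over our class. It is also the minimax rate over theirs, with bounded Sobolev norm, for each $q\in[2,\infty]$.

**Remark 2.** In the accepted manuscript of Hu et al. (2024), Theorem 1 gives the unsquared error as $\kappa_m^{-1/2}m^{1/2}n^{-1/2}\vee m^{-(2\zeta+1)/2}$. The last exponent appears to be a misprint for $-(2\zeta-1)/2$, since only then does the recommended $m\asymp n^{1/(\alpha+2\zeta)}$ balance the two terms. At that $m$, both readings give (1.2). Reading the exponent literally and optimizing over $m$ would give the squared error $n^{-(2\zeta+1)/(\alpha+2\zeta+2)}$. By Theorem 3, this cannot hold uniformly over the class whenever it is faster than $n^{-\gamma}$.

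## 4. Conclusions and Discussion

Under (C1)–(C6), coefficient decay and smoothness jointly determine the rate for the slope. Once $s>\zeta-1/2$, every additional derivative raises the exponent, whatever the eigenfunctions are. The exponent tends to $(2\zeta-1)/(\alpha+2\zeta-1)$ as $s\to\infty$.

The upper bounds concern the estimator (2.3) and its projection. We do not claim that the spline estimator of Hu et al. (2024) attains them. The sample splitting and logarithmic thresholds were chosen for the proofs, and we have not studied their numerical performance. The curves are assumed to be fully observed, and we do not know whether $\alpha+2\zeta\ge4$ is necessary. For $1\le q<2$ and $d\ge1$, the embedding $W_q^{d+1}(\Omega)\subset W_2^d(\Omega)$ gives Theorem 2 with $s=d$, but we do not determine the exact rate in that case.

## Supplementary Materials

### S1. Conventions

Sections S1–S3 assume (C1)–(C5). The letter $C$ denotes constants depending only on $(C_0,\alpha,\zeta)$, and also on $s$ when (C6) is used. The sample size exceeds a threshold with the same dependence. Unless stated otherwise, $E$ and the $L^p$ norms $\|\cdot\|_p$ refer to a new observation $(Y,X)$, with the sample held fixed. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$.

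We use the following consequence of the inequality of Bousquet (2002). Let $\mathcal G$ be a separable class of functions, independent of $S_j$, with $|g|\le B$ and $Eg^2\le\sigma^2$. Put $\Sigma=\sup_{g\in\mathcal G}|(\mathbb E_j-E)g|$. With probability at least $1-n^{-3}$,

$$
\Sigma\le C\{E\Sigma+\sigma(\ell/n)^{1/2}+B\ell/n\}, \tag{S.1}
$$

where $E\Sigma$ is the expectation over $S_j$. In particular, let $W$ take values in a separable Hilbert space, with $\|W\|\le B$ and $\sup_{\|v\|=1}E\langle W,v\rangle^2\le\sigma^2$. With the same probability,

$$
\|(\mathbb E_j-E)W\|\le C\{(E\|W\|^2/n)^{1/2}+\sigma(\ell/n)^{1/2}+B\ell/n\}. \tag{S.2}
$$

One may always take $\sigma^2=E\|W\|^2$.

Let $\hat P_m$ be the projection onto the span of $\hat\phi_1,\dots,\hat\phi_m$. For a given $u$, write $Q=Q_Y(u\mid X)$ and

$$
\delta_m=\|(I-\hat P_m)\beta_u\|,\qquad R_m=\langle X-\bar X,(I-\hat P_m)\beta_u\rangle .
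$$

Define $\theta\in\mathbb R^{\bar m+1}$ by $\theta_0=c(u)+\langle\bar X,\beta_u\rangle$ and $\theta_k=\hat\kappa_k^{1/2}\langle\beta_u,\hat\phi_k\rangle$. Let $\theta^\circ$ be $\theta$ with the coordinates beyond $m_0$ set to zero. Then

$$
Q=z^\top\theta+R_{\bar m}=z^\top\theta^\circ+R_{m_0},\qquad D_m\theta=\hat P_m\beta_u .
$$

Finally, put $z_{[m]}=(z_0,\dots,z_m)^\top$ and $r=n^{-3/8}$.

### S2. Lemmas

**Lemma 1.** *There is an event $\mathcal E$, determined by $S_1$ and of probability at least $1-C/\ell$, on which the following hold for all $m\in\mathcal D$ and $u\in\mathscr A$.*

*(a) $\kappa_k/2\le\hat\kappa_k\le2\kappa_k$ for $k\le\bar m$.*

*(b) $E|z_{[m]}|^4\le Cm^2$, and $I/2\preceq E(\omega zz^\top)\preceq E(zz^\top)\preceq2I$.*

*(c) $\delta_m^2\le C(m^{1-2\zeta}+m\ell^3/n)$.*

*(d) $\|R_{\bar m}\|_2^2\le C\ell^3/n$, $\ \|R_{m_0}\|_2\le Cr$, and $\|R_{\bar m}\|_4+\|R_{m_0}\|_4\le Cn^{-1/4}$.*

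*Proof.* Define

$$
G_m=\Gamma+\kappa_mI,\quad U_m=G_m^{-1/2}(X-\mu),\quad \bar U_m=\mathbb E_1U_m,\quad \Lambda_m=G_m^{-1/2}(\hat\Gamma-\Gamma)G_m^{-1/2}.
$$

Minkowski's inequality, (C2) and (C3) give

$$
(E\|U_m\|^4)^{1/2}\le C\sum_k\frac{\kappa_k}{\kappa_k+\kappa_m}\le Cm. \tag{S.3}
$$

We have $\Lambda_m=(\mathbb E_1-E)(U_m\otimes U_m)-\bar U_m\otimes\bar U_m$. Over $S_1$, the first term has mean squared Hilbert–Schmidt norm at most $Cm^2/n$, and $\|\bar U_m\|^2$ has mean at most $Cm/n$. Put $\epsilon_m=m\ell/\sqrt n$, and let

$$
\mathcal E=\{\|\Lambda_m\|_{\rm HS}\le\epsilon_m\ \text{ and }\ \|\bar U_m\|^2\le\epsilon_m\ \text{ for all }m\in\mathcal D\}.
$$

By Markov's inequality, each $m$ contributes a failure probability of at most $C/\ell^2$. Since $\mathcal D$ has at most $\ell$ elements, $P(\mathcal E)\ge1-C/\ell$. Note that $\epsilon_{\bar m}\to0$, so we may assume $\epsilon_m\le1/4$. On $\mathcal E$,

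$$
-\epsilon_mG_m\preceq\hat\Gamma-\Gamma\preceq\epsilon_mG_m,\qquad G_m\preceq\tfrac43(\hat\Gamma+\kappa_mI). \tag{S.4}
$$

(a) The min–max principle and (S.4) with $m=\bar m$ give $|\hat\kappa_k-\kappa_k|\le(\kappa_k+\kappa_{\bar m})/4$.

(b) Let $g=D_mv$. Then $\langle g,\hat\Gamma g\rangle=\sum_{k=1}^mv_k^2$ and $\kappa_m\|g\|^2\le2|v|^2$. So (S.4) gives $\|G_m^{1/2}g\|\le2|v|$. Also,

$$
\sum_{k=0}^mv_kz_k=v_0+\langle U_m-\bar U_m,G_m^{1/2}g\rangle .
$$

Hence $|z_{[m]}|\le1+2\|U_m-\bar U_m\|$, and (S.3) gives the moment bound.

Now take $m=\bar m$. The mean of $z^\top v$ is within $2\epsilon_{\bar m}^{1/2}|v|$ of $v_0$. Its variance $\langle g,\Gamma g\rangle$ is within $4\epsilon_{\bar m}|v|^2$ of $\sum_{k\ge1}v_k^2$. Thus $\|E(zz^\top)-I\|_{\rm op}\to0$. Finally, $E\{(1-\omega)|z|^2\}\le E|z|^4/T_n^2\le C/\ell^2$.

(c) On the range of $I-\hat P_m$, we have $\hat\Gamma\preceq2\kappa_mI$ by (a). Therefore (S.4) gives

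$$
\|(I-\hat P_m)G_m^{1/2}\|_{\rm op}=\|G_m^{1/2}(I-\hat P_m)\|_{\rm op}\le2\kappa_m^{1/2}. \tag{S.5}
$$

Let $k_0$ be the first index with $\kappa_{k_0}<4\kappa_m$. By (C3), $m/C\le k_0\le m$. So (C5) gives $\sum_{k\ge k_0}\beta_k(u)^2\le Cm^{1-2\zeta}$.

For $k<k_0$, we have $\kappa_kI-\hat\Gamma\succeq(\kappa_k/2)I$ on the range of $I-\hat P_m$, which is invariant under $\hat\Gamma$. Apply $I-\hat P_m$ to the identity

$$
(\kappa_kI-\hat\Gamma)\phi_k=-G_m^{1/2}\Lambda_mG_m^{1/2}\phi_k .
$$

By (S.5) and $\alpha>1$,

$$
\|(I-\hat P_m)\phi_k\|\le C(\kappa_m/\kappa_k)^{1/2}\|\Lambda_m\phi_k\|\le C(k/m)^{1/2}\|\Lambda_m\phi_k\| .
$$

The Cauchy–Schwarz inequality now yields

$$
\delta_m^2\le Cm^{1-2\zeta}+C\|\Lambda_m\|_{\rm HS}^2\,m^{-1}\sum_{k\le m}k\beta_k(u)^2 .
$$

By (C5),

$$
\sum_{k\le m}k\beta_k(u)^2\le\sum_{j\le m}\sum_{k\ge j}\beta_k(u)^2\le C_0\sum_{j\le m}j^{1-2\zeta}\le C\ell(1+m^{2-2\zeta}).
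$$

Since $\|\Lambda_m\|^2_{\rm HS}\le m^2\ell^2/n$ and $m^2\ell^3/n\le1$, (c) follows.

(d) Write $R_m=\langle U_m-\bar U_m,g\rangle$ with $g=G_m^{1/2}(I-\hat P_m)\beta_u$. By (S.5), (c), $m\kappa_m\le C$ and $\alpha+2\zeta\ge4$,

$$
\|g\|^2\le4\kappa_m\delta_m^2\le C(m^{-3}+\ell^3/n).
$$

Because $E(U_m\otimes U_m)\preceq I$, we have $\|R_m\|_2^2\le C\|g\|^2$. By (S.3), $\|R_m\|_4^2\le Cm\|g\|^2$. Take $m=\bar m$ and $m=m_0$. ∎

In the next three lemmas, $u\in A$ is fixed and $\mathcal E$ is assumed to hold. Put

$$
w=\tilde\theta-\theta,\qquad Z=z^\top\tilde\theta-Q,\qquad f_u=f(Q\mid X).
$$

**Lemma 2.** *Given $S_1$, with probability at least $1-n^{-3}$,*

$$
\|Z\|_2+|w|\le Cr,\qquad \|Z\|_4+\|z^\top w\|_4\le Cn^{-1/4}. \tag{S.6}
$$

*Proof.* Let $K\ge1$ be a constant to be chosen. For $v$ supported on the coordinates $0,\dots,m_0$ with $|v|\le Kr$, put

$$
q_v=\omega\{\rho_u(Y-z^\top\theta^\circ-z^\top v)-\rho_u(Y-z^\top\theta^\circ)\}.
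$$

Then $|q_v|\le\omega|z^\top v|\le KT_nr\to0$. By (C4),

$$
|F(Q-R_{m_0}+y\mid X)-u-f_uy|\le C_0|R_{m_0}|+C_0y^2/2 .
$$

Hence, for large $n$,

$$
E(q_v\mid X)=\omega\int_0^{z^\top v}\{F(Q-R_{m_0}+y\mid X)-u\}\,dy
\ge\omega\Big\{\frac{(z^\top v)^2}{4C_0}-C_0|z^\top v||R_{m_0}|\Big\}.
$$

For $|v|=Kr$, Lemma 1(b) and (d) give $Eq_v\ge K^2r^2/(8C_0)-CKr^2$.

Let $\Sigma=\sup_v|(\mathbb E_2-E)q_v|$. The check function is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore give

$$
E\Sigma\le CKr(E|z_{[m_0]}|^2/n)^{1/2}\le CKr^2 .
$$

Apply (S.1) with $\sigma=2Kr$ and $B=KT_nr$. With probability at least $1-n^{-3}$, we get $\Sigma\le CKr^2$, where $C$ does not depend on $K$.

Choose $K$ so large that $\mathbb E_2q_v>0$ on the sphere $|v|=Kr$ on this event. The criterion is convex and $q_0=0$, so $|\tilde\theta-\theta^\circ|\le Kr$.

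Now $Z=z^\top(\tilde\theta-\theta^\circ)-R_{m_0}$ and $z^\top w=Z+R_{\bar m}$. By Lemma 1(b),

$$
\|z^\top(\tilde\theta-\theta^\circ)\|_2\le Cr,\qquad \|z^\top(\tilde\theta-\theta^\circ)\|_4\le Cm_0^{1/2}r\le Cn^{-1/4},
$$

and $|w|\le\sqrt2\,\|z^\top w\|_2$. Lemma 1(d) completes the proof. ∎

Define

$$
\bar f=(2h)^{-1}\int_{-h}^hf(Q+Z+y\mid X)\,dy,\qquad \bar H=E(\omega\bar fzz^\top).
$$

Thus $\bar H$ is the conditional mean of $\hat H$ given $S_1$ and $S_2$. By (C4),

$$
0\le\bar f\le C_0,\qquad |\bar f-f_u|\le C_0(h+|Z|). \tag{S.7}
$$

**Lemma 3.** *Suppose that (S.6) holds. Given $S_1$ and $S_2$, with probability at least $1-2n^{-3}$,*

$$
\hat H\succeq I/(4C_0),\qquad |(\hat H-\bar H)w|\le Cn^{-1/2}. \tag{S.8}
$$

*Proof.* We have $E(\omega f_uzz^\top)\succeq I/(2C_0)$. By (S.7), this matrix differs from $\bar H$ in operator norm by at most

$$
Ch+CE(|Z||z|^2)\le C(h+r\bar m)=O(n^{-1/24}).
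$$

Write $\hat H=\mathbb E_3W$, where $W=(2h)^{-1}\omega1(|Y-z^\top\tilde\theta|\le h)zz^\top$. Given $X$, the indicator has mean at most $2C_0h$. Hence $E\|W\|^2_{\rm HS}\le C\bar m^2/h$, while $\|W\|_{\rm HS}\le T_n^2/h$. Since $\bar m^2/(nh)=O(n^{-5/24})$, (S.2) gives

$$
\|\hat H-\bar H\|_{\rm HS}\le C(n^{-5/48}\ell^{1/2}+n^{-5/24}\ell^3)\to0 .
$$

This proves the first claim. For the vector $Ww$, (S.6) gives

$$
E|Ww|^2\le Ch^{-1}(E|z|^4)^{1/2}\|z^\top w\|_4^2\le Cn^{-1/24},\qquad
|Ww|\le CT_n^2r/h\le Cn^{5/12}\ell^2 .
$$

A second use of (S.2) yields

$$
|(\hat H-\bar H)w|\le C(n^{-1/2-1/48}\ell^{1/2}+n^{-7/12}\ell^3)\le Cn^{-1/2}. \qquad ∎
$$

The next lemma is the key step. It shows that the error of a linear image of the one-step estimate is governed by the rank of the map, rather than by $\bar m$.

**Lemma 4.** *Suppose that (S.6) and (S.8) hold, and let $j\in\{4,5\}$. Let $L$ be a linear map from $\mathbb R^{\bar m+1}$ to a Hilbert space, determined by $S_1,\dots,S_{j-1}$. Given these subsamples, with probability at least $1-n^{-3}$,*

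$$
\|L(\hat\theta^{(j)}-\theta)\|^2\le C\|L\|_{\rm op}^2\,\frac{\operatorname{rank}(L)+\ell^3}{n}.
$$

*Proof.* Let $\eta=\omega z\{u-1(Y\le z^\top\tilde\theta)\}$. By (C4) and (S.7),

$$
F(Q+Z\mid X)-u=\bar fZ+\Delta,\qquad |\Delta|\le C(h|Z|+Z^2).
$$

By (S.6), $\|\Delta\|_2\le C(hr+n^{-1/2})\le Cn^{-1/2}$. Since $Z=z^\top w-R_{\bar m}$,

$$
E\eta=-\bar Hw+E\{\omega z(\bar fR_{\bar m}-\Delta)\}.
$$

Substituting this into (2.1) gives

$$
\hat\theta^{(j)}-\theta=\hat H^{-1}(\mathbb E_j-E)\eta+\hat H^{-1}\big[(\hat H-\bar H)w+E\{\omega z(\bar fR_{\bar m}-\Delta)\}\big]. \tag{S.9}
$$

Lemma 1(b) implies $|E(\omega zV)|\le\sqrt2\,\|V\|_2$ for every square integrable variable $V$. Together with Lemma 1(d) and (S.8), this bounds the squared norm of the second term of (S.9) by $C\ell^3/n$.

For the first term, put $W=L\hat H^{-1}\eta$. We have $E(\eta\eta^\top)\preceq2I$ and $\|\hat H^{-1}\|_{\rm op}\le4C_0$. Therefore

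$$
E\|W\|^2\le C\|L\|_{\rm op}^2\operatorname{rank}(L),
$$

and (S.2) applies with $\sigma=C\|L\|_{\rm op}$ and $B=C\|L\|_{\rm op}T_n$. Since $T_n\ell/n\le n^{-1/2}$, the claim follows. ∎

### S3. Proofs of the Upper Bounds

**Proof of Theorem 1.** For every $u\in A$, apply Lemmas 2 and 3. Then apply Lemma 4 with $j=4$ to all the maps $\Pi_{J,m}D_m$ in (2.2), and with $j=5$ to all the maps $P_{V_u}D_m$, $m\in\mathcal D$. This makes $O(n\ell^2)$ applications. All their conclusions hold, together with $\mathcal E$, with probability at least $1-C/\ell$. We work on this event.

Fix $u\in A$ and $J\le m$ in $\mathcal D$. The map $\Pi_{J,m}D_m$ has rank at most $J$ and norm at most $\hat\kappa_m^{-1/2}$. The corresponding candidate belongs to $V_u$, and $D_m\theta=\hat P_m\beta_u$. Hence

$$
\|\beta_u-P_{V_u}\beta_u\|\le\|(I-\Pi_{J,m})\beta_u\|+\delta_m+C\Big(\frac{J+\ell^3}{n\hat\kappa_m}\Big)^{1/2}. \tag{S.10}
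$$

Since $\dim V_u\le\ell^2$, for every $m'\in\mathcal D$ and large $n$,

$$
\|g_{m'}-P_{V_u}\hat P_{m'}\beta_u\|\le C\Big(\frac{\ell^3}{n\hat\kappa_{m'}}\Big)^{1/2}\le\frac{\tau_{m'}}2 . \tag{S.11}
$$

For $m'\ge m$, we have $\tau_{m'}\ge\tau_m$ and $\|(\hat P_{m'}-\hat P_m)\beta_u\|\le\delta_m$. Thus (S.11) implies $\Psi(m)\le\delta_m$. By the definitions of $\Psi$ and $\hat m$,

$$
\|g_{\hat m}-g_m\|\le
\begin{cases}
\Psi(\hat m)+\tau_m\le\Psi(m)+2\tau_m, & \hat m\le m,\\
\Psi(m)+\tau_{\hat m}\le2\Psi(m)+\tau_m, & \hat m>m .
\end{cases}
$$

Using (S.11) once more,

$$
\|\hat\beta_u-\beta_u\|\le3\delta_m+3\tau_m+\|\beta_u-P_{V_u}\beta_u\| .
$$

Insert (S.10) and Lemma 1(a) and (c), and note that $m\ell^3\le m^\alpha\ell^4$. This proves (3.1) for $u\in A$ and $J,m\in\mathcal D$. For general integers $J\le m\le n^{1/3}$, round both up to powers of two. This changes only the constant, because the ranges of the $\Pi_J$ are nested.

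It remains to treat $u\notin A$. Let $u'$ be the nearest grid level. By (C4) and the inverse function theorem, $Q_Y(\cdot\mid X)$ has derivative at most $C_0$ on $\mathscr A$. Hence

$$
\sum_k\kappa_k\{\beta_k(u)-\beta_k(u')\}^2=\operatorname{var}\{Q_Y(u\mid X)-Q_Y(u'\mid X)\}\le C_0^2/n .
$$

Use this bound for $k\le m$ and (C5) for $k>m$ to obtain

$$
\|\beta_u-\beta_{u'}\|^2\le C(m^\alpha/n+m^{1-2\zeta}). \tag{S.12}
$$

We have $\hat\beta_u=\hat\beta_{u'}$ and $\|(I-\Pi_J)\beta_{u'}\|\le\|(I-\Pi_J)\beta_u\|+\|\beta_u-\beta_{u'}\|$. So (3.1) at $u'$ implies (3.1) at $u$. ∎

**Proof of Theorem 2.** Take

$$
m=\lfloor n^{1/(\alpha+2\zeta-1+\nu)}\rfloor,\qquad J=\lceil m^\nu\rceil .
$$

Then $J\le m\le n^{1/3}$, because $\nu\le1$ and $\alpha+2\zeta\ge4$. Since $J$ grows as a positive power of $n$, we have $\ell^4\le CJ$. The last two terms of (3.1) are therefore at most $Cm^{1-2\zeta}\le Cn^{-\gamma}$.

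The first term is present only if $J<m$, and then $\nu=(2\zeta-1)/(2s)$. Polynomial projection satisfies $\|g-\Pi_Jg\|\le CJ^{-s}\|g\|_{W_2^s}$ (Canuto and Quarteroni, 1982). Hence

$$
\|\beta_u-\Pi_J\beta_u\|^2\le Cm^{1-2\zeta}\|\beta_u\|^2_{W_2^s}.
$$

Integrating over $u$, or taking the supremum, proves the first two statements. For the last one, take $J=m=\lfloor n^{1/(\alpha+2\zeta)}\rfloor$. ∎

**Proof of Corollary 1.** Write $a(u)=c(u)+\langle\bar X,\beta_u\rangle$. Lemma 4, applied to the zeroth coordinate, gives $|\hat a(u')-a(u')|^2\le C\ell^3/n$ for all $u'\in A$. The additional failure probability is at most $n^{-2}$. If $u'$ is the grid level nearest to $u$, then

$$
a(u)-a(u')=E\{Q_Y(u\mid X)-Q_Y(u'\mid X)\}+\langle\bar U_1,G_1^{1/2}(\beta_u-\beta_{u'})\rangle .
$$

On $\mathcal E$, this is at most $C_0n^{-1/2}+C\|\beta_u-\beta_{u'}\|$ in absolute value. Apply (S.12) with $m$ as in Theorem 2. Since $\gamma<1$, we obtain $\|\hat a-a\|^2_{L^2(\mathscr A)}\le Cn^{-\gamma}$.

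The true pair $(a,\beta)$ belongs to $\mathcal K$ almost surely, and projection onto a closed convex set is nonexpansive. Hence

$$
\|\check\beta-\beta\|^2_{L^2(\Omega)}\le\|\hat a-a\|^2_{L^2(\mathscr A)}+\|\hat\beta-\beta\|^2_{L^2(\Omega)}\le Cn^{-\gamma}.
$$

A closed ball of $W_2^s(\Omega)$ is convex and closed in $L^2(\Omega)$, so the same argument covers the restricted set. ∎

### S4. Proof of Theorem 3

We build an eigenbasis in which each of certain smooth functions is spread evenly over many eigenfunctions of high index. Such a function has small coefficients, and it is also hard to detect. Constants in this section depend on $(\alpha,\zeta,s)$ and $\mathscr A$.

*The design.* Take periodized Daubechies wavelets of class $C^s$ (Daubechies, 1992, Section 9.3). The constant function and the $\psi_{pj}$, for $p\ge0$ and $0\le j<2^p$, form an orthonormal basis of $L^2[0,1]$. By compact support,

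$$
\sup_t\sum_j|\psi_{pj}^{(i)}(t)|\le C2^{p(i+1/2)},\qquad 0\le i\le s. \tag{S.13}
$$

Call $\psi_{pj}$ *reserved* if $p\ge1$ and $j<2^{p-1}$. Call the other basis functions *free*, and list them by increasing level, with the constant first. There are $2^k+1$ free functions of level at most $k$, counting the constant.

Put $k(p)=\lceil p/\nu\rceil$ for $p\ge1$. Since $\nu\le1$, this sequence is strictly increasing and $k(p)\ge p$. For $k=0,1,\dots$, define a space $\mathcal H_k$ of dimension $2^k$ as follows. If $k=k(p)$ for some $p$, include the $2^{p-1}$ reserved functions of level $p$. In all cases, complete the spanning set with the first free functions not yet used.

Each $\mathcal H_k$ uses at least one free function, so $L^2[0,1]$ is the orthogonal sum of these spaces. The spaces $\mathcal H_0,\dots,\mathcal H_k$ use fewer than $2^{k+1}$ functions in total. Hence $\mathcal H_k$ involves only levels up to $k+1$.

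Let $I_k=\{2^k,\dots,2^{k+1}-1\}$, and choose an orthonormal basis $(\phi_i)_{i\in I_k}$ of $\mathcal H_k$. When $k=k(p)$, write $J=2^{p-1}$ and $M=2^k$, and partition $I_k$ into sets $I_{k,0},\dots,I_{k,J-1}$ of size $M/J$. In this case, choose the basis so that

$$
\psi_{pj}=(J/M)^{1/2}\sum_{i\in I_{k,j}}\phi_i,\qquad 0\le j<J. \tag{S.14}
$$

This is possible because the $J$ coefficient vectors in (S.14) are orthonormal.

Define $X=\sum_ii^{-\alpha/2}N_i\phi_i$, where the $N_i$ are independent standard normal variables. The sum $\sum_{i\in I_k}\phi_i(t)^2$ does not depend on the choice of basis of $\mathcal H_k$, and (S.13) bounds it by $C2^k$. Thus

$$
EX^2(t)\le C\sum_k2^{k(1-\alpha)}\le C,\qquad EX^4(t)=3\{EX^2(t)\}^2\le C .
$$

*The hypotheses.* With $J=2^{p-1}$ and $M=2^{k(p)}$, we have $2J\le M^\nu\le4J$. Let $p$ be the smallest level for which $n\le JM^{\alpha+2\zeta-1}$. Then

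$$
n\asymp M^{\alpha+2\zeta-1+\nu},\qquad M^{1-2\zeta}\asymp n^{-\gamma}.
$$

For a small constant $c_0>0$ and $v\in\{0,1\}^J$, put

$$
b_v=\varepsilon\sum_{j<J}v_j\psi_{pj},\qquad \varepsilon=c_0J^{-1/2}M^{1/2-\zeta}.
$$

By (S.14), the coefficients $\langle b_v,\phi_i\rangle$ vanish unless $M\le i<2M$, and in that range

$$
|\langle b_v,\phi_i\rangle|\le c_0M^{-\zeta}\le2^\zeta c_0i^{-\zeta}.
$$

By (S.13) and $\nu s\le\zeta-1/2$,

$$
\max_{i\le s}\|b_v^{(i)}\|_\infty\le Cc_0J^sM^{1/2-\zeta}\le Cc_0 .
$$

Hence every $b_v$ lies in $\mathcal B$ when $c_0$ is small.

*The testing bound.* Each difference $b_v-b_{v'}$ lies in $\mathcal H_{k(p)}$, where the eigenvalues are at most $M^{-\alpha}$. The Kullback–Leibler divergence between the corresponding laws of the sample is therefore

$$
\frac n2\langle b_v-b_{v'},\Gamma(b_v-b_{v'})\rangle\le\frac n2M^{-\alpha}J\varepsilon^2\le\frac{c_0^2J}2 .
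$$

For $J\ge8$, the Varshamov–Gilbert bound gives at least $2^{J/8}$ binary vectors with pairwise Hamming distances at least $J/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding slopes have pairwise squared $L^2(\Omega)$ distances at least $|\mathscr A|c_0^2M^{1-2\zeta}/8$, where $|\mathscr A|$ is the length of $\mathscr A$.

By Fano's inequality, every test among these hypotheses has maximal error probability at least

$$
1-\frac{c_0^2J/2+\log2}{(J/8)\log2}.
$$

This is at least $1/2$ for small $c_0$ and large $n$. An estimator whose squared error is less than $|\mathscr A|c_0^2M^{1-2\zeta}/32$ identifies the true hypothesis by minimum distance. Since $M^{1-2\zeta}\asymp n^{-\gamma}$, the theorem follows. ∎
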